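# How many features does fairness need? The critical exponents of α-fair label coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair multi-label feature selection shares $k$ features among $q$ labels so as to maximise the $\alpha$-fair mean of the information that the labels receive. We determine how well this can be done in polynomial time, up to factors depending only on $\alpha$, for every rational $\alpha\ge0$, for $\alpha=\infty$, and for every fixed bound $\rho$ on $q/k$. We assume that each label's information is submodular and can be evaluated exactly; the negative results assume $\mathrm{NP}\ne\mathrm{RP}$. For $\alpha>1$ and $\rho<1$ the best approximation ratio is $\Theta_\alpha((1-\rho)^{\beta(\alpha)})$, where
$$\beta(\alpha)=\max\Big\{\frac{\min\{\alpha-1,1\}}{\alpha},\ \frac{\alpha-1}{2\alpha-1}\Big\}.$$
The exponent is not monotone in the degree of fairness. It rises to $1/2$ at $\alpha=2$, falls to $(3-\sqrt5)/2$ at $\alpha=(3+\sqrt5)/2$, and returns to $1/2$ at max–min fairness. Proportional fairness ($\alpha=1$, equal label weights) has a constant-factor approximation for $\rho\le1$ and none for $\rho>1$. The algorithms apply to arbitrary monotone submodular utilities, and the hardness results hold for the mutual information of binary labels.

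**Keywords:** multi-label feature selection; $\alpha$-fairness; submodularity; public goods; hardness of approximation

## 1. Introduction

A multi-label feature selector serves many prediction tasks with one subset of features. Tang [1] treats the labels as agents and the information $I(X_S;Y_l)$ as the utility of label $l$, and selects $S$ by the $\alpha$-fair welfare of Mo and Walrand [2]. For submodular information, that paper shows that greedy selection attains a fraction $1-1/e$ of a smoothed and shifted welfare at every finite $\alpha\ge0$. It also shows that the max–min limit is inapproximable.

These two statements leave most of the question open. For $\alpha\ge1$, as the smoothing constant tends to zero, the suitably rescaled shifted welfare tends to the number of labels that receive any information at all. A fraction $1-1/e$ of that number allows more than a third of the labels to receive nothing. The inapproximability, in turn, comes from having too few features to give every label one. Yet on 21 of the 22 data sets of [1], the largest budget evaluated exceeds the number of labels.

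We therefore ask: *once there are enough features to go round, how much fair welfare can an efficient algorithm secure, and how does the answer depend on $\alpha$?* We measure welfare by the $\alpha$-fair mean, which has the units of information and needs no smoothing. For submodular utilities given by an exact oracle, our contributions are as follows.

1. **Algorithm.** For every $\alpha>1$ and all $q<k$, a randomised polynomial-time algorithm attains the ratio $c_\alpha(1-q/k)^{\beta(\alpha)}$ (Section 4).
2. **Hardness.** For every fixed $\rho<1$, exceeding $C_\alpha(1-\rho)^{\beta(\alpha)}$ on instances with $q\le\rho k$ is NP-hard, even for information functions (Section 5).
3. **Phase diagram.** Together with a constant-factor algorithm for $\alpha=1$ and $q\le k$, these results classify the whole fair half of the $\alpha$-spectrum (Section 3).

## 2. Related work

**Several submodular objectives.** Krause et al. [3] proved that the minimum of many submodular functions is inapproximable, and gave an algorithm that exceeds the budget by a logarithmic factor. Within the budget, a ratio close to $1-1/e$ is known for constant $q$ [4] and for $q=o(k/\log^3k)$ [5]. Spaeh and Miyauchi [6] obtain $1-1/e-\epsilon$ when $k\ge108\,q\epsilon^{-3}\log q$. These guarantees do not reach $q$ proportional to $k$.

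**Public goods.** Selecting $k$ goods that all agents enjoy is the same optimisation problem. For $k\ge q$, Garg, Kulkarni and Murhekar [7] approximate Nash welfare within a factor $O(q)$. Fain, Munagala and Shah [8] use smoothed Nash welfare to approximate the core. For private goods, submodular Nash welfare has a constant-factor approximation [9]. We know of no earlier matching bounds in $1-q/k$ for the $\alpha$-fair means.

**Techniques.** We start from a configuration linear program in the style of Bansal and Sviridenko [10]. Lemma 1(i) is a form of the correlation gap [11], and Lemma 1(ii) follows Vondrák [12]. Removing large marginal values before sampling appears in [4, 5], and repairing a sample greedily appears in [13]. Our hardness gadget combines hashing of Label Cover answers, after Feige [14], with tuples of questions, in the spirit of fortification [15]. The new ingredients are the release argument of Lemma 4 and the two reductions that match it.

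## 3. Approximability across the fairness spectrum

### 3.1 Notation and background

An instance consists of a budget $k$ and monotone submodular functions $f_1,\dots,f_q$ on subsets of $[d]$, with $f_l(\emptyset)=0$. They are given by value oracles with rational values of polynomial bit length. The raw coverage $I(X_S;Y_l)$ and the normalised coverage $I(X_S;Y_l)/H(Y_l)$ of [1] are the motivating examples, when they are submodular. We write $f(j)=f(\{j\})$, $f(j\mid S)=f(S\cup\{j\})-f(S)$ and $m_l=\max_jf_l(j)$.

Throughout, $\alpha\ge0$ is a fixed rational number or $\infty$. The *$\alpha$-fair mean* is
$$M_\alpha(S)=\Big(\frac1q\sum_lf_l(S)^{1-\alpha}\Big)^{1/(1-\alpha)}.$$
For $\alpha=1$ it is the geometric mean, and for $\alpha=\infty$ the minimum. For $\alpha\ge1$ it is zero if some $f_l(S)$ is zero.

Let $O$ maximise $M_\alpha$ over sets of at most $k$ features. An algorithm has *ratio* $r$ if, with probability at least $2/3$, it returns $S$ with $|S|\le k$ and $M_\alpha(S)\ge rM_\alpha(O)$. Let $r^\star(\alpha,\rho)$ be the supremum of the constant ratios of randomised polynomial-time algorithms on instances with $q\le\rho k$.

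For $\alpha>1$ put $p=\alpha-1$. When $p$ is finite, maximising $M_\alpha$ means minimising the *cost* $\sum_lf_l(S)^{-p}$. For $\alpha\ge1$ we may assume that all $m_l>0$, since otherwise the optimum is zero. If also $q\le k$, then all $f_l(O)>0$.

### 3.2 The phase diagram

The exponent in the abstract is
$$\beta(\alpha)=\begin{cases}(\alpha-1)/\alpha,&1<\alpha\le2,\\ 1/\alpha,&2\le\alpha\le(3+\sqrt5)/2,\\ (\alpha-1)/(2\alpha-1),&(3+\sqrt5)/2\le\alpha<\infty,\end{cases}\qquad\beta(\infty)=\tfrac12 .$$

**Theorem 1 (Critical exponent).** For every $\alpha\in(1,\infty]$ there are constants $c_\alpha,C_\alpha>0$ with the following properties.

(a) A randomised polynomial-time algorithm has ratio $c_\alpha(1-q/k)^{\beta(\alpha)}$ on all instances with $q<k$.

(b) Fix $\rho\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, we have $r^\star(\alpha,\rho)\le C_\alpha(1-\rho)^{\beta(\alpha)}$. This holds even if each $f_l(S)$ is an explicitly given weighted coverage function that equals $I(X_S;Y_l)$ for a binary label $Y_l$.

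**Proposition 1 (Proportional fairness).** For $\alpha=1$, a randomised polynomial-time algorithm has ratio $1/5400$ on all instances with $q\le k$.

**Corollary 1.** Unless $\mathrm{NP}=\mathrm{RP}$, the value of $r^\star(\alpha,\rho)$ is as follows.

| | $\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|
| $0\le\alpha<1$ | $\Theta_\alpha(1)$ | $\Theta_\alpha(1)$ | $\Theta_\alpha(1)$ |
| $\alpha=1$ | $\Theta(1)$ | $\Theta(1)$ | $0$ |
| $1<\alpha\le\infty$ | $\Theta_\alpha((1-\rho)^{\beta(\alpha)})$ | $0$ | $0$ |

*Proof.* The first row is the argument of [1]. The function $\sum_lf_l^{1-\alpha}$ is monotone submodular, so greedy selection [16] has ratio $(1-1/e)^{1/(1-\alpha)}$. The last row follows from Theorem 1, because $r^\star$ is non-increasing in $\rho$. The positive entries of the middle row are Proposition 1.

The remaining entry is the covering argument of [3], with padding. Given a vertex cover instance, create a feature for each vertex and a label for each edge. The label has value 1 if an endpoint is selected and 0 otherwise. Add $N$ labels that each value only one new feature of their own, and raise the budget by $N$. For polynomially large $N$ we have $q\le\rho k$, and the optimum is positive exactly when the cover exists. ∎

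### 3.3 Sampling and the relaxation

A *draw* is a random variable whose value is a feature or *null*. For independent draws $\xi_1,\xi_2,\dots$, let $R$ be the set of features drawn. The *intensity* of feature $j$ is $\pi_j=\sum_i\Pr[\xi_i=j]$.

**Lemma 1.** Let $f$ be monotone submodular with $f(\emptyset)=0$, and let $\mu=\mathbb Ef(R)$.

(i) If weights $z_C\ge0$ on sets satisfy $\sum_{C\ni j}z_C\le\pi_j$ for all $j$, then
$$\mu\ge\frac{\sum_Cz_Cf(C)}{1+\sum_Cz_C}.$$

(ii) If all $f(j)\le b$ and $0<\tau\le\mu$, then $\Pr[f(R)<\tau]\le\exp\big(-(\mu-\tau)^2/(2b\mu)\big)$.

(iii) Let $G_i$ be the first $i$ features chosen by the greedy algorithm for $f$. If all $f(j)\le\tau$ and $\mu\ge41\tau>0$, then $I=\min\{i\ge0:f(R\cup G_i)\ge\tau\}$ satisfies $\mathbb EI\le1/32$.

We call adding $G_I$ *repairing $f$ to level $\tau$*.

*Proof.* (i) Let $R_{<i}$ be the set drawn before $\xi_i$. By independence and submodularity,
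$$\mu=\sum_{i,j}\Pr[\xi_i=j]\,\mathbb Ef(j\mid R_{<i})\ge\sum_j\pi_j\,\mathbb Ef(j\mid R)\ge\sum_Cz_C\big(f(C)-\mu\big).$$

(ii) We use the following inequality [17]. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be functions that do not depend on the $i$th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\Pr[Z\le\mathbb EZ-s]\le e^{-s^2/(2\mathbb EZ)}$ for $s\ge0$.

Take $Z=f(R)/b$, and let $Z_i$ omit draw $i$. The hypotheses hold because $0\le Z-Z_i\le f(\xi_i\mid R_{<i})/b$.

(iii) If $f(G_i)\ge\tau$, then $\Pr[I>i]=0$. Otherwise let $g(S)=f(S\cup G_i)-f(G_i)$. Greedy gains are non-increasing, so all $g(j)\le b:=\tau/\max\{i,1\}$. Also $\mathbb Eg(R)\ge40\tau$. By (ii),
$$\Pr[I>i]\le\Pr[g(R)<\tau]\le e^{-\mathbb Eg(R)/(8b)}\le e^{-5\max\{i,1\}}.$$
The sum over $i\ge0$ is less than $1/32$. ∎

A *fractional selection* consists of a vector $x\ge0$ with $\sum_jx_j=k$ and, for each label $l$, a probability distribution $z_l$ on sets such that
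$$\sum_{C\ni j}z_{lC}\le x_j\quad\text{for all }j.$$
We call $z_{lC}$ the *mass* of the set $C$ of label $l$.

**Lemma 2.** Let $q\le k$. A fractional selection of polynomial support can be computed in polynomial time with the following guarantee.

(i) For $0<p<\infty$, there is $B\le4^{p+1}\sum_lf_l(O)^{-p}$ such that $\sum_{l,C}z_{lC}f_l(C)^{-p}\le B$, and $f_l(C)^{-p}\le B$ whenever $z_{lC}>0$. For integer $p$ the running time is also polynomial in $p$.

(ii) For $\alpha=1$, $\sum_{l,C}z_{lC}\log_2f_l(C)\ge\sum_l\log_2f_l(O)-3q$.

*Proof.* Let $\mathcal V$ consist of the powers of two between half the smallest positive singleton value and $\max_lf_l([d])$. Round $f_l(O)$ down to $V_l\in\mathcal V$. For (i), let $\kappa(V)$ be a power of two in $[V^{-p},2V^{-p}]$. For (ii), let $\kappa(V)=\log_2(\max\mathcal V/V)$. Put $T_0=\sum_l\kappa(V_l)$.

Given $T$, consider the linear program for a cheapest fractional selection with a column of cost $\kappa(V)$ for each $(l,C,V)$ such that $f_l(C)\ge V$ and $\kappa(V)\le T$. If $T>T_0$, its value is at most $T_0$. By weak duality the following system is then infeasible:
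$$\sum_l\theta_l-k\nu\ge T,\qquad\psi\ge0,\qquad\sum_l\psi_{lj}\le\nu\ \ (j\in[d]),$$
$$\theta_l-\sum_{j\in C}\psi_{lj}\le\kappa(V)\quad\text{for every column }(l,C,V).$$

Run the ellipsoid method [18] on this system. For each $l$ and each allowed $V$, maximise $f_l(C)$ subject to $\sum_{j\in C}\psi_{lj}<\theta_l-\kappa(V)$. This is monotone submodular maximisation under a knapsack constraint, which has a polynomial-time $(1-1/e)$-approximation [19]. If the returned set has $f_l(C)\ge V/2$, use its inequality as a cut. Such a set is found whenever a column inequality is violated.

Thus, for $T>T_0$, the method ends with an infeasible system of polynomially many cuts. By duality, their columns support a fractional selection of cost less than $T$. Each of these columns has $f_l(C)\ge V/2$ and $\kappa(V)\le T$.

For (i), use the least power of two $T$ for which the method succeeds, and set $B=2^pT$. Then $T\le2T_0\le4\cdot2^p\sum_lf_l(O)^{-p}$. For (ii), use the least successful integer $T\le T_0+1$. The loss in the sum of logarithms is at most $2q+1$. Both searches have polynomially many candidates. ∎

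*Proof of Proposition 1.* Take the selection of Lemma 2(ii), and let $U_l=\sum_Cz_{lC}f_l(C)$. By Jensen's inequality the geometric mean of the $U_l$ is at least $M_1(O)/8$. Put $s_l=82km_l/U_l$. Since $U_l\le\sum_jx_jf_l(j)\le km_l$, we have $s_l\ge82$.

Let $h(n)=|\{l:s_l<n\}|$, and choose the largest integer $n\in[0,k]$ with $n\le k-q+h(n)/2$. Make $n$ independent draws from $x/k$. Lemma 1(i) gives $\mathbb Ef_l(R)\ge nU_l/(2k)$. Repair each label with $s_l<n$ to level $nU_l/(82k)$, and add the best single feature of every other label.

By Lemma 1(iii) and Markov's inequality, the repairs use at most $h(n)/2$ features with probability at least $15/16$. In that event the total size is at most $n+q-h(n)/2\le k$. Label $l$ receives at least $\max\{s_l,n\}\,U_l/(82k)$.

Order the labels so that $s_1\le\dots\le s_q$, and let $n_l=k-q+\lfloor l/2\rfloor$. If $s_l<n_l$, then $h(n_l)\ge l$, so $n\ge n_l$. Hence
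$$\max\{s_l,n\}\ge\max\{82,n_l\}\ge(k-q+l)/3.$$
The geometric mean of the numbers $(k-q+l)/k$ is at least $(k!/k^k)^{1/k}\ge1/e$. The ratio is therefore at least $1/(8\cdot82\cdot3e)>1/5400$. ∎

## 4. The sample-and-release algorithm

Reserving one feature for every label leaves only $k-q$ features to spend. The algorithm gains more room in two ways. Some labels choose their reserved feature at random, so that it also serves other labels. Labels that the resulting sample serves well enough then give up their reservation.

Assume $q<k$ and, until the end of this section, $0<p<\infty$. Set
$$\sigma=1-q/k,\qquad r=\sigma^{\beta},\qquad\lambda=r/400,$$
$$\gamma=\frac\beta{1-\beta}=\max\Big\{\frac p{p+1},\ \min\Big\{p,\frac1p\Big\}\Big\}.$$
Thus $\sigma=r^{1+1/\gamma}$. Take $x,z,B$ from Lemma 2(i).

**Diffuse and simple labels.** Let $v_l$ be the largest number such that the sets with $f_l(C)\ge v_l$ have $z_l$-mass at least $1/2$. The sets with $f_l(C)\le v_l$ also have mass at least $1/2$, so
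$$\sum_lv_l^{-p}\le2B.\tag{1}$$
Put $\tau_l=\lambda v_l/126$. Call $l$ *diffuse* if $m_l<\tau_l$, and *simple* otherwise. Let $h$ be the number of diffuse labels, and put
$$t=k-q+\lceil h/2\rceil\ge\sigma k\ge1.$$

**Anchors.** A set $C$ of a simple label $l$ is *anchored* if some $j\in C$ has $f_l(j)\ge f_l(C)/200$. Fix one such $j$ as its anchor. Let $y_{lj}$ be the mass of the sets of $l$ with anchor $j$, and put $y_{lj}=0$ for diffuse labels. Define
$$a_j=\sum_ly_{lj},\qquad\delta_j=(x_j-a_j)_+,\qquad\Delta=\sum_j\delta_j\le k.$$

> **Algorithm 1.** For each $n=0,\dots,k$, run $2q$ independent trials of the following steps. Return the best outcome that has at most $k$ features.
>
> 1. Each simple label $l$ makes a draw $\xi_l$, equal to $j$ with probability $y_{lj}/2$ and null otherwise. The label is a *provider* if the draw is a feature, and a *rider* if it is null.
> 2. If $\Delta>0$, make $n$ more draws from $\delta/\Delta$. All draws are independent. Select the set $R$ of features drawn in steps 1 and 2.
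> 3. Repair each diffuse label $l$ to level $\tau_l$, starting from $R$.
> 4. *Release* the $(n-t)_+$ riders with the largest $f_l(R)$, or all riders if there are fewer. Add the best single feature of every other rider.

Let $\mathcal G$ be the event that the repairs use at most $h/2$ features and that
$$\sum_{\text{providers }l}f_l(\xi_l)^{-p}\le9\cdot200^pB.$$

**Lemma 3.** If $n\ge\lambda\Delta$, then $\mathcal G$ fails with probability at most $1/8$, even conditionally on the value of any one draw.

*Proof.* The intensity of $j$ is at least $a_j/2+\lambda\delta_j\ge\lambda x_j$. Lemma 1(i), with weights $\lambda z_l$, gives
$$\mathbb Ef_l(R)\ge\lambda v_l/3=42\tau_l.$$
For a diffuse label, omitting the conditioned draw loses at most $m_l<\tau_l$, and cannot shorten its repair. By Lemma 1(iii), the conditional expectation of the total repair is at most $h/32$. It exceeds $h/2$ with probability at most $1/16$.

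The conditioned draw contributes at most $200^pB$ to the providers' sum, because $f_l(C)^{-p}\le B$ on the support of $z$. The other draws contribute at most $200^pB/2$ in expectation. They exceed $8\cdot200^pB$ with probability at most $1/16$. ∎

If $\lambda\Delta\le t$, the spare budget pays for the extra draws. The next lemma shows that otherwise enough riders can be released at an acceptable cost.

**Lemma 4 (Release).** Suppose $\lambda\Delta>t$. There are an integer $n\in[\lambda\Delta,k]$ and a level $w_*>0$ such that
$$n\,w_*^{-p}\le(40000/r)^pB\qquad\text{and}\qquad\mathbb E[N\mathbf 1_{\mathcal G}]\ge n,$$
where $N$ is the number of riders with $f_l(R)\ge w_*$ in a trial with parameter $n$.

*Proof.* Put
$$\eta=\frac\Delta k,\qquad v=\Big(\frac\Delta{8B}\Big)^{1/p},\qquad w=\frac{r^{1+1/p}\,v}{8000},\qquad A_l=\{j:f_l(j)\ge w\}.$$
The hypothesis gives
$$\eta>\sigma/\lambda=400\,r^{1/\gamma}.\tag{2}$$
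Call a set $C$ of label $l$ *valuable* if $f_l(C)\ge v$. The other sets have total mass, over all labels, at most $Bv^p=\Delta/8$.

*Step 1: accounting for $\Delta$.* Let $Z$ be the total mass of the unanchored sets of simple labels. Since $\sum_ja_j=q-h-Z$,
$$\Delta=(k-q+h)+Z+\sum_j(a_j-x_j)_+.$$
Here $k-q+h\le2t<2\lambda\Delta\le\Delta/8$. Define $y'_{lj}$, $a'_j$ and $Z'$ as before, but counting valuable sets only, and let $W=\sum_j(a'_j-x_j)_+$. Discarding the other sets lowers the last two terms by at most $\Delta/8$ in total. Hence
$$W+Z'\ge3\Delta/4.\tag{3}$$

We now divide $Z'$ into three parts. Fix a simple label $l$. Its unanchored sets containing $j$ have mass at most
$$x_j-y_{lj}\le(a_j-y_{lj})+\delta_j.\tag{4}$$
Let $\zeta_l^{(1)}$ be the mass of its valuable unanchored sets with $|C\cap A_l|\ge100$.

Any other valuable unanchored set has $f_l(C\cap A_l)\le f_l(C)/2$, and so $f_l(C\setminus A_l)\ge v/2$. Split $C\setminus A_l$ at random into a first and a second part, placing $j$ with probabilities proportional to $a_j-y_{lj}$ and $\delta_j$. Keep a part of larger value. Its value is at least $v/4$.

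The kept first parts define a measure $z_l^{(2)}$ on sets, and the kept second parts a measure $z_l^{(3)}$. Denote their total masses by $\zeta_l^{(2)}$ and $\zeta_l^{(3)}$. Both are supported on sets that avoid $A_l$ and have value at least $v/4$. By (4),
$$\sum_{C\ni j}z^{(2)}_{lC}\le a_j-y_{lj},\qquad\sum_{C\ni j}z^{(3)}_{lC}\le\delta_j.\tag{5}$$
By (3), at least one of the four numbers $W$, $\sum_l\zeta_l^{(1)}$, $\sum_l\zeta_l^{(2)}$ and $\sum_l\zeta_l^{(3)}$ is at least $\Delta/6$.

*Step 2: two ways to serve a rider.* Let $n\ge\lambda\Delta$, and let $R_{-l}$ be the set formed by the draws other than $\xi_l$. A simple label $l$ is a rider with probability at least $1/2$, independently of $R_{-l}$. The intensity of $j$ in $R_{-l}$ is
$$(a_j-y_{lj})/2+n\delta_j/\Delta.\tag{6}$$

(A) *If $A_l$ has total intensity $s$ in $R_{-l}$, then*
$$\Pr[l\text{ is a rider},\ f_l(R)\ge w,\ \mathcal G]\ge\min\{s,1\}/8.$$
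Indeed, $l$ is a rider and $R_{-l}$ meets $A_l$ with probability at least $(1-e^{-s})/2\ge\min\{s,1\}/4$. The probability that $R_{-l}$ meets $A_l$ and $\mathcal G$ fails is at most $1/8$. It is also at most $s/8$, by a union bound and the conditional form of Lemma 3.

(B) *If $w'\ge w$ and $\mathbb Ef_l(R_{-l}\setminus A_l)\ge4w'$, then*
$$\Pr[l\text{ is a rider},\ f_l(R)\ge w',\ \mathcal G]\ge1/8.$$
Indeed, $S\mapsto f_l(S\setminus A_l)$ has singleton values at most $w'$. By Lemma 1(ii), its value on $R_{-l}$ is at least $w'$ with probability at least $1-e^{-9/8}>1/2$. The required probability is therefore at least $1/4-1/8$.

*Step 3: the cases.* In Cases 1–4 take $w_*=w$ and
$$n=\lceil\lambda\Delta\rceil\le2\lambda\Delta=r\Delta/200.$$
The cost condition holds because
$$nw^{-p}\le\frac{r\Delta}{200}\cdot\frac{8000^p}{r^{p+1}}\cdot\frac{8B}\Delta\le(8000/r)^pB.$$

*Case 1: $W\ge\Delta/6$.* The anchors of the valuable sets of $l$ lie in $A_l$, because $v/200\ge w$. By (6), $A_l$ has intensity at least $g_l/2$ in $R_{-l}$, where
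$$g_l=\sum_j\min\{y'_{lj},\,a'_j-y'_{lj}\}\le1.$$
For each $j$,
$$\sum_l\min\{y'_{lj},\,a'_j-y'_{lj}\}\ge a'_j-\max_ly'_{lj}\ge(a'_j-x_j)_+.$$
So $\sum_lg_l\ge W$, and (A) gives $\mathbb E[N\mathbf 1_{\mathcal G}]\ge\Delta/96\ge n$.

*Case 2: $\sum_l\zeta_l^{(1)}\ge\Delta/6$.* By (4) and (6), the intensity of $j$ in $R_{-l}$ is at least $\lambda$ times the mass of the unanchored sets of $l$ containing $j$. Thus $A_l$ has intensity at least $100\lambda\zeta_l^{(1)}$, and this number is at most 1. By (A), $\mathbb E[N\mathbf 1_{\mathcal G}]\ge100\lambda\Delta/48\ge n$.

For the remaining cases, suppose $\sum_l\zeta_l^{(i)}\ge\Delta/6$ with $i\in\{2,3\}$. The labels with $\zeta_l^{(i)}<\eta/12$ contribute at most $\Delta/12$, since $q\le k$. The others contribute at least $\Delta/12$, so there are at least $\Delta/12$ of them.

*Case 3: $\sum_l\zeta_l^{(2)}\ge\Delta/6$.* For a label with $\zeta_l^{(2)}\ge\eta/12$, apply Lemma 1(i) with weights $z_l^{(2)}/2$, as (5) and (6) permit. It gives
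$$\mathbb Ef_l(R_{-l}\setminus A_l)\ge\zeta_l^{(2)}v/12\ge\eta v/144\ge4w.$$
The last step uses (2) and $\gamma\ge p/(p+1)$. By (B), $\mathbb E[N\mathbf 1_{\mathcal G}]\ge\Delta/96\ge n$.

*Case 4: $\sum_l\zeta_l^{(3)}\ge\Delta/6$ and $p\le1$.* Here $\gamma=p$. For a label with $\zeta_l^{(3)}\ge\eta/12$, use the weights $\lambda z_l^{(3)}$ and (2):
$$\mathbb Ef_l(R_{-l}\setminus A_l)\ge\lambda\eta v/72\ge r^{1+1/p}v/72\ge4w.$$
Again (B) gives $\mathbb E[N\mathbf 1_{\mathcal G}]\ge\Delta/96\ge n$.

*Case 5: $\sum_l\zeta_l^{(3)}\ge\Delta/6$ and $p>1$.* Now we sample more, release more labels and serve each of them better. We have $\gamma\ge\max\{1/2,1/p\}$, so $\sum_{i\ge0}2^{-i\gamma}<4$. Hence there is $i\ge0$ such that, with
$$u=2^i\eta/12,\qquad\omega=2^{-i\gamma},\qquad\mathcal L=\{l:u\le\zeta_l^{(3)}<2u\},$$
we have $\sum_{l\in\mathcal L}\zeta_l^{(3)}\ge\omega\Delta/48$. It follows that $u\le1$ and $|\mathcal L|\ge\omega\Delta/(96u)$. By (2),
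$$\omega=\big(\eta/(12u)\big)^\gamma\ge(\eta/12)^\gamma\ge5r.$$

Set
$$\lambda'=\frac\omega{1536u}\ge\lambda,\qquad n=\lceil\lambda'\Delta\rceil,\qquad w_*=\frac{\omega v}{40000}\ge w.$$
Since $\lambda'\Delta>1$, we have $n\le2\lambda'\Delta\le|\mathcal L|/8$. For $l\in\mathcal L$ the weights $\lambda'z_l^{(3)}$ have total mass at most $1/2$, so Lemma 1(i) gives
$$\mathbb Ef_l(R_{-l}\setminus A_l)\ge\lambda'uv/6=\omega v/9216\ge4w_*.$$
By (B), $\mathbb E[N\mathbf 1_{\mathcal G}]\ge|\mathcal L|/8\ge n$.

Finally, $nw_*^{-p}\le40000^pB/(\omega^pu)$. Since $p\ge1/\gamma$,
$$\omega^pu=\omega^{p-1/\gamma}\,\eta/12\ge r^{p-1/\gamma}\,r^{1/\gamma}=r^p,$$
which proves the cost condition. ∎

*Proof of Theorem 1(a).* If $\lambda\Delta\le t$, take $n=t$ and call a trial successful when $\mathcal G$ holds. This has probability at least $7/8$, and no rider is released.

Otherwise take $n$ from Lemma 4, and call a trial successful when $\mathcal G$ holds and $N\ge n$. This has probability at least $1/q$, because
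$$n\le\mathbb E[N\mathbf 1_{\mathcal G}]\le n-1+q\Pr[\mathcal G,\ N\ge n].$$
In both cases one of the $2q$ trials succeeds with probability greater than $2/3$.

In a successful trial each unreleased simple label uses at most one feature. The size of the outcome is at most
$$n+\lfloor h/2\rfloor+(q-h)-(n-t)_+\le k.$$
Diffuse labels and unreleased riders receive at least $\tau_l=rv_l/50400$, and released riders receive at least $w_*$. By (1), the definition of $\mathcal G$ and Lemma 4, the cost is at most
$$2\Big(\frac{50400}r\Big)^pB+9\cdot200^pB+\Big(\frac{40000}r\Big)^pB\le48\Big(\frac{201600}r\Big)^p\sum_lf_l(O)^{-p}.$$
This proves the claim for finite $\alpha$, with $c_\alpha=48^{-1/p}/201600$.

For $\alpha=\infty$, run the algorithm with $p=\lceil\log_2k\rceil\ge1$. Then $M_\infty\le M_{1+p}\le2M_\infty$ and $\beta(1+p)\le1/2$, and $c_{1+p}$ is bounded below by an absolute constant. ∎

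## 5. Matching hardness

We construct instances in which a hidden group of labels can do without their reserved features. An optimal solution spends the saving on one demanding label. An efficient algorithm cannot find the group.

### 5.1 Hiding the labels that can be released

We use the hardness of Label Cover [20, 21], in the biregular form of [14]. For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a biregular bipartite graph $(V,U,E)$ with a map $\mathrm{pr}_e:\Sigma\to\Sigma'$ on each edge. An assignment of letters to the vertices satisfies $e=(v,u)$ if $\mathrm{pr}_e$ sends the letter of $v$ to the letter of $u$. In a YES instance some assignment satisfies all edges. In a NO instance every assignment satisfies at most a fraction $\delta$.

**Lemma 5.** Fix an integer $K\ge2$, a number $\epsilon>0$ and $\theta\in\{1,1/(2K)\}$. For sufficiently small $\delta$, a Label Cover instance can be transformed in polynomial time into $n$ weighted coverage functions $g_l$ with values in $[0,1]$, on a ground set partitioned into $N=\theta n$ blocks, such that:

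- In a YES instance, some set $T$ with one element from each block has $g_l(T)=1$ for $n/K$ indices $l$.
- In a NO instance, every set $T$ with $|T|\le3n$ has $g_l(T)\le|T|/(KN)+\epsilon$ for all but $\epsilon n$ indices $l$.

The number $n$ can be made divisible by $2K$ and larger than any prescribed constant.

*Proof.* Choose integers $L,D$, and then $\delta$, so that
$$6K/L+D^{-1/2}+L\delta^{1/2}\le\epsilon^2.$$
Blocks are tuples $b\in V^D$. The elements of block $b$ are the pairs $(b,a)$ with $a\in\Sigma^D$. Indices are pairs $(u,H)$, where $u\in U$ and $H$ is any map $\Sigma'\to[K]$. Take equally many copies of every block, and equally many copies of every index, to meet the requirements on $n$ and $N$.

A *probe* of $u$ is a random triple $(e,i,b)$. Here $e=(v,u)$ is a uniform edge at $u$, $i$ is uniform in $[D]$, and $b$ is a uniform block with $b_i=v$. By biregularity, the block of a probe of a uniform $u$ is uniform. The *list* of the probe under $T$ is $\{\mathrm{pr}_e(a_i):(b,a)\in T\}$. Define
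$$g_{u,H}(T)=\Pr_{\text{probe of }u}[H\text{ takes the value 1 on some letter of the list}].$$
This is a weighted coverage function whose items are the probes.

In a YES instance, choose in each block the letters of a satisfying assignment. Every list at $u$ then consists of the letter of $u$. A fraction $1/K$ of the maps $H$ send that letter to 1.

Now consider a NO instance and a set $T$ with $|T|\le3n\le6KN$. Let $c_b$ be the number of its elements in block $b$. Obtain $T'$ by deleting the blocks with $c_b>L$. We bound three errors, with $u$ and $H$ uniform.

First,
$$\mathbb E\big[g_{u,H}(T)-g_{u,H}(T')\big]\le\Pr_b[c_b>L]\le6K/L.$$

Second, let $\chi(b)=\min\{1,c_b/K\}$, and let $\Psi(u)$ be its mean over the probes of $u$. Then $\mathbb E_Hg_{u,H}(T')\le\Psi(u)$ and $\mathbb E\Psi\le|T|/(KN)$. Put $\chi_i(v)=\mathbb E[\chi(b)\mid b_i=v]$. The coordinates of a uniform block are independent, so $\sum_i\operatorname{Var}\chi_i\le\operatorname{Var}\chi\le1$. By Jensen's inequality,
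$$\operatorname{Var}\Psi\le\frac1D\sum_i\operatorname{Var}\chi_i\le\frac1D.$$

Third, the values of $H$ on disjoint lists are independent. Hence $\operatorname{Var}_Hg_{u,H}(T')$ is at most the probability that two independent probes of $u$ have intersecting lists under $T'$. We claim that this probability, averaged over $u$, is at most $L^2\delta$.

To see this, assign letters to the vertices independently. A vertex $u$ draws a probe and takes a uniform letter of its list. A vertex $v$ draws a uniform $i$, a uniform block with $b_i=v$ and a uniform element $(b,a)$ of $T'$ in that block, and takes $a_i$. If there is nothing to choose from, the vertex takes an arbitrary letter. For a uniform edge $e=(v,u)$, the triple $(e,i,b)$ is a probe of $u$ independent of the one drawn by $u$. If their lists intersect, $e$ is satisfied with probability at least $L^{-2}$. Soundness proves the claim.

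Adding the three errors gives
$$\mathbb E\big(g_{u,H}(T)-|T|/(KN)\big)_+\le6K/L+D^{-1/2}+L\delta^{1/2}\le\epsilon^2.$$
Markov's inequality completes the proof. ∎

### 5.2 The two reductions

*Proof of Theorem 1(b).* We give instances A and B, which yield the exponents
$$\beta_A=\frac{\min\{p,1\}}{p+1},\qquad\beta_B=\frac p{2p+1}.$$
Their maximum is $\beta(\alpha)$. We take $C_\alpha=32\cdot8^{1/p}$, so there is nothing to prove unless $\sigma:=1-\rho<1/4$. Assume first that $p$ is finite.

**Construction.** Let $b$ be the exponent of the instance being built, and put
$$s=4\sigma,\qquad K=\lceil s^{b-1}\rceil\ge2,\qquad\epsilon=\min\{\sigma,1/K\}.$$
Apply Lemma 5 with $n\ge2/\sigma$, using $\theta=1/(2K)$ for A and $\theta=1$ for B. Write $m=n/K$. Choose an integer $P\ge K^{1/p}$ and a rational $\nu\in[m^{-1/p},2m^{-1/p}]$.

The features are the gadget elements, $n$ private features and a set $Q$ of $m/2$ further features. For a feature set $S$, let $T$ denote its gadget elements. The labels are:

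- $n$ *gadget labels*, with $f_l(S)=g_l(T)+P\cdot\mathbf 1[\text{the }l\text{th private feature is in }S]$;
- one *demanding label*, with $f_0(S)=2\nu|S\cap Q|/m$;
- in B only, one label for each of the $n$ blocks, with value $P$ if $S$ meets the block and 0 otherwise.

Thus $q=n+1$ in A and $q=2n+1$ in B. Set $k=q-1+\lfloor sn\rfloor\le3n$. Then $k-q\ge4\sigma n-2\ge\sigma k$, so $q\le\rho k$.

**YES instances.** Select the set $T$ of Lemma 5, all of $Q$, and the private features of the $n-m$ other gadget labels. This uses at most $q-1\le k$ features. The $m$ labels served by $T$ have total cost $m$, and the demanding label has cost at most $m$. All remaining labels together have cost at most $2n/P^p\le2m$. The total is at most $4m$.

**NO instances.** Let $S$ be feasible with positive welfare, and suppose that it omits $\varphi n$ private features. In A it has at most $(\varphi+s)n$ other features. In B it has at most $n+(\varphi+s)n$ other features, and it must meet all $n$ blocks. In both cases $|S\cap Q|\le(\varphi+s)n$.

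If $\varphi\le s$, then $f_0(S)\le4Ks\nu$, and the cost is at least
$$m(8Ks)^{-p}.\tag{7}$$

If $\varphi>s$, then at least $\varphi n/2$ gadget labels lack their private feature and obey the bound of Lemma 5. In A we have $|T|\le2\varphi n$ and $KN=n/2$, so each of them has value at most $5\varphi$. In B each has value at most $4/K$. Since $s<\varphi\le1$, the cost is at least
$$\tfrac12\,5^{-p}\,m\,Ks^{(1-p)_+}\quad\text{in A},\qquad\qquad\tfrac12\,4^{-p}\,m\,sK^{p+1}\quad\text{in B}.\tag{8}$$

Our choice of $K$ gives $Ks\le2s^b$. It also gives $Ks^{(1-p)_+}\ge s^{-pb}$ when $b=\beta_A$, and $sK^{p+1}\ge s^{-pb}$ when $b=\beta_B$. By (7) and (8), every feasible set in a NO instance has cost at least $\frac12m(16s^b)^{-p}$. Its welfare is therefore at most
$$16\cdot8^{1/p}s^b\le C_\alpha\sigma^b$$
times the welfare guaranteed in a YES instance.

For $p=\infty$, use B with $b=1/2$ and $P=\nu=1$. A YES instance has max–min value at least 1. In a NO instance the same two cases bound it by $\max\{4Ks,4/K\}\le16\sqrt\sigma$.

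A better ratio would thus decide Label Cover with one-sided error, and imply $\mathrm{NP}=\mathrm{RP}$.

**Realisation as information.** All the utilities above are weighted coverage functions of polynomial size. Give them disjoint item sets $\Omega_l$, and let $\Gamma_j$ be the set of items covered by feature $j$. Divide all weights by their total; this common scaling changes no approximation ratio.

Draw an item $\iota$ according to these weights, and let the labels $Y_l$ be fair bits, independent of each other and of $\iota$. If $\iota\in\Gamma_j\cap\Omega_l$, set $X_j=(\iota,Y_l)$. If $\iota\notin\Gamma_j$, let $X_j$ be a blank symbol. Then $X_S$ either reveals $Y_l$ or leaves it uniform, and
$$I(X_S;Y_l)=\Pr\Big[\iota\in\Omega_l\cap\bigcup_{j\in S}\Gamma_j\Big]\ \text{bits}.$$
This is the rescaled $f_l(S)$. ∎

## 6. Discussion

**Where the three regimes come from.** A released label can be served by features that other labels reserve anyway, or by features bought with the budget that releases free. The first mechanism is Case 3 of Lemma 4 and instance B. It gives the exponent $(\alpha-1)/(2\alpha-1)$.

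The second mechanism is Cases 4 and 5 and instance A. There, releasing a fraction $\varphi$ of the labels gives each of them a value of order $\varphi$, so their total cost is proportional to $\varphi^{2-\alpha}$. Below $\alpha=2$ it is cheaper to release few labels, and above it to release many. This change of strategy causes the peak at $\alpha=2$. The two mechanisms exchange dominance where $1/\alpha=(\alpha-1)/(2\alpha-1)$, that is, at $\alpha=(3+\sqrt5)/2$.

**Limitations.** The algorithms need submodularity and exact values. Information is not submodular in general, and we do not address its estimation from samples. The constants are large, so the results identify exponents and do not supply a practical filter. The hardness is for fixed $\rho$ and uses features with polynomially large alphabets. For finite $\alpha$ it also uses one label on a much smaller scale than the others. Label weights can be absorbed into the utilities when $1<\alpha<\infty$, but Proposition 1 is proved only for equal weights.

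## 7. Conclusion

For submodular information with exact oracle access, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the approximability of $\alpha$-fair feature selection is now determined up to factors depending on $\alpha$, at every fixed number of labels per selected feature. Proportional fairness is the largest $\alpha$ for which one feature per label allows a constant ratio. Beyond it the best ratio vanishes as $(1-\rho)^{\beta(\alpha)}$, and the harmonic mean ($\alpha=2$) already has the same exponent as max–min fairness.

**Future work.** The sharp constants remain open, as do the exponents for additive and for weakly submodular utilities. It would also be useful to know whether a greedy rule can attain $\beta(\alpha)$.
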